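# Learning by Comparison: The Minimax Regret of the Multinomial Logit Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly offers at most $K$ items, and a consumer chooses among them according to a multinomial logit (MNL) model whose utilities are linear in $d$ attributes. Under the usual unit-norm scaling, the optimal regret over $T$ rounds has been taken to be $d\sqrt{T/K}$ for equal prices and $d\sqrt T$ for arbitrary prices. We show that both rates can be beaten. Up to logarithmic factors, the minimax regret is
$$
\frac{d\sqrt T}{K}\quad\text{for equal prices},\qquad\qquad \sqrt{dT}+\frac{d\sqrt T}{K}\quad\text{for arbitrary prices}.
$$
A polynomial-time algorithm attains these rates for any number of items and for adaptively chosen contexts. It fills half of the assortment greedily and uses the other half to compare uncertain items against the first half. We also determine the optimal leading term for every bound on the parameter norm and every weight of the outside option, with the curvature parameter $\kappa$ confined to an additive term. When the capacity constraint is slack, the leading term is $\sqrt{dT}$.

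## 1. Introduction

Online retailers and advertising platforms can display only a few of their products to each visitor. The best display depends on preferences that must be learned from purchases while selling is under way. When products are described by attributes, a purchase also carries information about products that were not shown. The MNL contextual bandit is the standard model of this problem. Its basic question is how much revenue must be lost to learning.

An example shows why the size of the display matters more than existing bounds suggest. A retailer carries two styles of chair, with $K$ variants of each, all at the same price. One style has utility $\Delta$ and the other has utility $-\Delta$. Almost every visitor who sees $K$ chairs buys one, so showing the wrong style costs about $\Delta/K$ per round.

A policy that displays the $K$ chairs with the highest index shows one style at a time. It learns only from the rare visitors who buy nothing, and it needs about $K/\Delta^2$ rounds to find the better style. A policy that displays $K/2$ chairs of each style learns from every purchase and needs about $1/\Delta^2$ rounds. Over the worst choice of $\Delta$, the two regrets are $\sqrt{T/K}$ and $\sqrt T/K$.

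We show that this gain persists in $d$ dimensions with adversarial contexts. We also show that unequal prices add only a one-dimensional learning problem to each round. The rest of this section reviews the literature, explains the roles of $K$ and $\kappa$, and compares our results with the closest work.

### 1.1 Related literature

Rusmevichientong et al. (2010) and Agrawal et al. (2019) studied MNL bandits without attributes. For the contextual problem, Chen et al. (2020) proved an $\tilde O(d\sqrt T)$ upper bound with stochastic contexts and an $\Omega(d\sqrt T/K)$ lower bound. Oh and Iyengar (2019, 2021) gave Thompson sampling and optimistic algorithms whose bounds are multiplied by an inverse curvature parameter $\kappa$.

Building on the logistic bandit analyses of Faury et al. (2020) and Abeille et al. (2021), Agrawal et al. (2023) proposed an optimistic algorithm for equal prices with a stated bound of $\tilde O(d\sqrt T+\kappa d^2)$. They asked whether a factor $\sqrt d$ can be removed while $\kappa$ stays additive. Their paper is our starting point.

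Perivier and Goyal (2022) obtained instance-dependent bounds. Lee and Oh (2024) obtained leading terms $d\sqrt{T/K}$ for equal prices and $d\sqrt T$ for arbitrary prices, and they stated matching lower bounds. These rates remain the benchmarks in later work (Lee and Oh, 2025; Ann et al., 2026).

Bounds of the form $\sqrt{dT\log N}$ are known for $N$ items and non-adaptive contexts (Oh and Iyengar, 2021; Han et al., 2025; see also Bae and Lee, 2026). Jin (2026) showed that such bounds fail for linear bandits with adaptive contexts.

### 1.2 On the parameters $K$ and $\kappa$

An optimal assortment is determined by two things (Rusmevichientong et al., 2010). The first is a scalar threshold, the optimal revenue $\mu^*$. The second is a ranking of the items by the score $(r_i-\mu^*)v_i$, where $r_i$ is the price and $v_i$ is the MNL weight.

Given the threshold, the ranking depends only on ratios of weights, so it can be learned by comparing items with one another. Moreover, the scores in an optimal assortment sum to $\mu^*\le1$. The scores near the capacity boundary, where ranking mistakes occur, are therefore at most $1/K$. When most visitors buy, the $d$-dimensional part of the problem has small stakes and plentiful feedback. The threshold has larger stakes, but it is a single number per round.

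The parameter $\kappa$ is the largest value of $1/(p_i(1-p_i))$ over all choice probabilities $p_i$ that the model allows. It can be of order $Ke^{2S}$ when the parameter norm is bounded by $S$. Curvature constants of this kind enter only our additive terms, and they carry no factor of $K$.

### 1.3 Contributions

For a unit-norm parameter and an outside option of weight one, the leading terms are as follows, up to logarithmic factors.

| Prices | Best previous upper bound | This paper, upper and lower bound |
|---|---|---|
| Equal | $d\sqrt{T/K}$ | $d\sqrt T/K$ |
| Arbitrary | $d\sqrt T$ | $\sqrt{dT}+d\sqrt T/K$ |

For a general norm bound $S$, the factor $1/K$ becomes $\min\{1,e^S/K\}$. We also give instance-dependent bounds for both cases, and we prove that index policies cannot attain the new equal-price rate.

These results answer the question of Agrawal et al. (2023) for catalogues of unrestricted size. The worst-case leading term can be reduced to $\sqrt{dT}$ exactly when $K$ is at least of order $e^S\sqrt d$, up to logarithmic factors. It can also be so reduced, for every $K$ and $S$, when the capacity constraint is slack.

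### 1.4 Comparison with notable prior works

**Comparison with Lee and Oh (2024).** Their lower bounds, $\Omega(d\sqrt{T/K})$ and $\Omega(d\sqrt T)$, are stated for a unit-norm parameter and an outside weight of order one. Corollary 4 is incompatible with both when $K$ and $d$ are large, so they cannot hold for all policies in that setting. Theorem 3(c) shows that the first is correct for index policies. The rate $d\sqrt T$ is correct when $S\ge\log K$. Their upper bounds are unaffected.

**Comparison with Chen et al. (2020).** Their lower bound $d\sqrt T/K$ turns out to be sharp for equal prices. Theorem 3(a) extends it to all norm bounds and outside weights by the usual hypercube argument.

**Comparison with Perivier and Goyal (2022) and Lee and Oh (2025).** Their instance-dependent bounds scale with the variance of the revenue. For equal prices this variance is $\mu(1-\mu)$, where $\mu$ is the purchase probability. Theorem 1 replaces it by a quantity no larger than $\mu(1-\mu)^2$. We borrow the adaptive warm-up of Lee and Oh (2025), and our estimator is an online Newton step (Hazan et al., 2007). The improvement comes from the choice of assortments.

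**Comparison with dueling bandits.** Pairing a favored arm with a challenger, using confidence bounds on differences, is familiar from contextual dueling bandits (Saha, 2021; Bengs et al., 2022). We adapt that idea to the selection of $K$ priced items.

**Comparison with Zhang and Luo (2024) and Chen et al. (2021).** Zhang and Luo reduce MNL bandits to regression, with regret polynomial in the number of items. Chen et al. search over a revenue threshold, in a model with neither attributes nor a capacity constraint. We apply inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) to only $O(\log T)$ thresholds.

## 2. Preliminaries

### 2.1 Notations

We write $\|x\|_M^2=x^\top Mx$ and $u_+=\max\{u,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. For a failure probability $\delta\in(0,1/2]$, put $\iota=\log(2ST/\delta)$.

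### 2.2 Model setting

**Choices and rewards.** In round $t\le T$ the learner sees $N_t$ items with attributes $x_{t,i}\in\mathbb R^d$ and prices $r_{t,i}\in[0,1]$. These may depend on the past and on the unknown parameter $\theta_*$. The outside option has index $0$, attributes $x_{t,0}=0$, price $r_{t,0}=0$ and a known weight $v_0>0$. Define
$$
v_{t,i}(\theta)=\frac{e^{x_{t,i}^\top\theta}}{v_0},\qquad W_t(Q,\theta)=1+\sum_{i\in Q}v_{t,i}(\theta).
$$
The learner offers a set $Q_t$ of at most $K$ items and observes a choice $i_t\in Q_t\cup\{0\}$. The choice is drawn from $p_t(\cdot\mid Q_t,\theta_*)$, where
$$
p_t(i\mid Q,\theta)=\frac{v_{t,i}(\theta)}{W_t(Q,\theta)}\quad(i\in Q),\qquad p_t(0\mid Q,\theta)=\frac1{W_t(Q,\theta)}.
$$
The expected revenue is $\mu_t(Q,\theta)=\sum_{i\in Q}r_{t,i}\,p_t(i\mid Q,\theta)$. *Equal prices* means $r_{t,i}=1$ for all items. Equal prices with $v_0=1$ is the model of Agrawal et al. (2023).

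**Regret.** Let $Q_t^*$ maximize $\mu_t(Q,\theta_*)$ subject to $|Q|\le K$, and let $\mu_t^*$ be the maximum. The regret is
$$
\mathbf R_T=\sum_{t=1}^T\big[\mu_t^*-\mu_t(Q_t,\theta_*)\big].
$$

### 2.3 Assumptions

**Assumption 1.** We have $K\ge2$, $T\ge2$, $\|x_{t,i}\|_2\le1$ and $\theta_*\in\Theta=\{\theta:\|\theta\|_2\le S\}$, where $S\ge1$ is known.

All true weights then lie in $[w_-,w_+]=[e^{-S}/v_0,\,e^S/v_0]$. Let $w$ be the point of this interval closest to $1/K$, and define
$$
\pi=\frac{Kw}{1+Kw},\qquad a=\frac{\pi}{1+w},\qquad b=\pi(1-\pi)^2. \tag{1}
$$
For $v_0=1$ we have $a\asymp1$ and $\sqrt b\asymp\min\{1,e^S/K\}$.

The inverse curvature of single-item assortments is
$$
\kappa_1=\max_{v\in[w_-,w_+]}\frac{(1+v)^2}{v}.
$$
For $v_0=1$ it is at most $4e^S$.

### 2.4 Maximum likelihood estimate and warm-up

We first locate every weight within a constant factor. If $S=1$, this needs no data. In that case we set $E_t=\Theta$ and call every round *regular*.

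If $S>1$, some rounds are *warm-up* rounds, in which a single item is offered. Let $\tilde\theta_t$ be the maximum likelihood estimate over $\Theta$ from the warm-up rounds before $t$. Let $M_t$ be $S^{-2}I$ plus the sum of $xx^\top$ over the items offered in those rounds. With $\zeta^2=C_0\kappa_1d\iota$, set
$$
E_t=\{\theta:\|\theta-\tilde\theta_t\|_{M_t}\le\zeta\}.
$$
If some item has $\|x_{t,i}\|_{M_t^{-1}}>1/\zeta$, then round $t$ is a warm-up round and that item is offered. Otherwise the round is regular.

In either case, if round $t$ is regular and $\theta_*\in E_t$, then
$$
|x_{t,i}^\top(\theta-\theta_*)|\le2\qquad\text{for all }\theta\in E_t\text{ and all }i. \tag{2}
$$

### 2.5 Online estimate and confidence bounds

Start from $\theta_1'=0$ and $V_1=S^{-2}I$. In a regular round, the estimate is
$$
\theta_t=\arg\min_{\theta\in E_t}\|\theta-\theta_t'\|_{V_t}.
$$
Let $m_t(Q)$ and $H_t(Q)$ be the mean and covariance of $x_{t,i}$ for $i\sim p_t(\cdot\mid Q,\theta_t)$. After observing the choice, put $g_t=m_t(Q_t)-x_{t,i_t}$ and update
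$$
V_{t+1}=V_t+H_t(Q_t)+g_tg_t^\top,\qquad \theta_{t+1}'=\theta_t-\eta V_{t+1}^{-1}g_t,\qquad \eta=e^8. \tag{3}
$$
Warm-up rounds leave $V_t$ and $\theta_t'$ unchanged.

The confidence radius $\beta$ is given by $\beta^2=C_1d\iota$. The constants $C_0$ and $C_1$ are absolute and sufficiently large. We measure the information in an assortment by
$$
L_t(Q)=\min\{1,\operatorname{tr}(V_t^{-1}H_t(Q))\},\qquad I_t(Q)=L_t(Q)+\|\theta_t-\theta_*\|^2_{H_t(Q)}.
$$

Within a regular round we often drop the index $t$. Then $\hat v_i,\hat W,\hat\mu$ are evaluated at $\theta_t$, and $v_i,W,\mu$ are evaluated at $\theta_*$. We write $\operatorname{Var}(Q)$ for the variance of $r_i$ under $p_t(\cdot\mid Q,\theta_t)$.

## 3. Algorithm

The main step turns a vector of estimated scores into an assortment.

> **Procedure SPLIT$(s)$**
>
> 1. Let $P=\{i:s_i>0\}$. If $|P|\le K$, return $Q=P$ and $\omega=0$.
> 2. Let $A$ consist of the $\lceil K/2\rceil$ items with the largest $s_i$. These are the *anchors*. Put $\bar x=|A|^{-1}\sum_{i\in A}x_i$.
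> 3. For each item put $\rho_i=\min\{4,\ \beta\|x_i-\bar x\|_{V_t^{-1}}\}$.
> 4. Let $D$ consist of the $\lfloor K/2\rfloor$ items of $P\setminus A$ with the largest $s_ie^{\rho_i}$. These are the *challengers*.
> 5. Return $Q=A\cup D$ and
> $$\omega=\frac{K\tau^2}{\hat v_{\min}\hat W(Q)},\qquad\text{where}\quad \tau=\max_{i\in P\setminus Q}s_ie^{\rho_i},\quad \hat v_{\min}=\min_{i\in Q}\hat v_i.$$

The number $\omega$ measures the cost of ranking mistakes per unit of information. Let $J=\lceil\log_2T\rceil$.

> **Algorithm 1 (SPLIT-MNL)**
>
> In a warm-up round, act as in Section 2.4. In a regular round, compute $\theta_t$, choose $Q_t$ as follows, and update by (3).
>
> *Equal prices.* Offer the assortment returned by SPLIT$(\hat v)$.
>
> *Arbitrary prices.*
>
> 1. Let $Q^0$ maximize $\hat\mu(Q)$ over $|Q|\le K$. Put $z=\hat\mu(Q^0)$ and $\omega^0=0$.
> 2. For $j=1,\dots,J$, put $y_j=z+2^{-j}$. Let $(Q^j,\omega^j)$ be the output of SPLIT on the scores $s_i=(r_i-y_j)\hat v_i$. Put $\Delta_j=y_j-\hat\mu(Q^j)$.
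> 3. With the sum running over regular rounds, put
> $$\Gamma_t=\max_{0\le j\le J}\big(\operatorname{Var}(Q^j)+\beta^2\omega^j\big),\qquad \gamma_t=\frac1\beta\sqrt{J\Big(1+\sum_{s\le t}\Gamma_s\Big)},\qquad \xi_t=\frac{\Gamma_t}{\gamma_t}.$$
> 4. For each $j\ge1$ with $2^{-j}\ge\xi_t$, offer $Q^j$ with probability $q_j=\xi_t/(2\Delta_j)$. Offer $Q^0$ with the remaining probability.

Since $\Delta_j\ge2^{-j}$, the probabilities $q_j$ sum to at most one.

**Remark 1 (Relative optimism).** The bonus $\rho_i$ measures uncertainty relative to the anchors. Uncertainty shared by all items earns no bonus, because it cannot change their ranking.

**Remark 2 (Tractability).** A regular round needs at most $J$ calls to SPLIT, one projection onto an ellipsoid, and one static assortment problem. SPLIT uses only matrix arithmetic and sorting. The static problem is solvable in polynomial time (Rusmevichientong et al., 2010). The maximum likelihood estimate is a convex program and changes only after warm-up rounds.

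## 4. Main results

Put $T_0=0$ if $S=1$, and $T_0=C\kappa_1d^2\iota^2$ otherwise. All proofs are in the Appendix.

**Theorem 1 (Equal prices).** *Let $v_{t,(K+1)}$ be the $(K+1)$-th largest true weight in round $t$, or $0$ if $N_t\le K$. Put*
$$
\psi_t=\frac{Kv_{t,(K+1)}}{W_t(Q_t^*,\theta_*)^3}.
$$
*With probability at least $1-\delta$,*
$$
\mathbf R_T\le C\iota\,d\sqrt{\sum_{t=1}^T\psi_t}+T_0.
$$
*Moreover, $\psi_t\le\mu_t^*(1-\mu_t^*)^2$ and $\psi_t\le Cb$.*

For arbitrary prices, let $\lambda_t$ be the $(K+1)$-th largest of the numbers $(r_{t,i}-\mu_t^*)_+\,v_{t,i}(\theta_*)$, or $0$ if $N_t\le K$. This is a shadow price of capacity. It satisfies $K\lambda_t\le\mu_t^*$, and it vanishes exactly when extra capacity would not raise the optimal revenue.

**Theorem 2 (Arbitrary prices).** *With probability at least $1-\delta$, both of the following hold:*
$$
\text{(a)}\qquad \mathbf R_T\le C\iota\sqrt{d(1+aT)}+C\iota^{3/2}d\sqrt{bT}+T_0,
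$$
$$
\text{(b)}\qquad \mathbf R_T\le C\iota\sqrt{dT}+C\iota^{3/2}d\sqrt{\sum_{t=1}^TK\lambda_t}+Ce^{2S}d^2\iota^3+T_0.
$$

In part (a), the interval $[w_-,w_+]$ used to define $a$ and $b$ may be replaced by any interval containing all true weights. The algorithm need not know this interval.

An *index policy* offers, in each round, the first $K$ items in some total order on attribute vectors. The order may be random and may depend on the history. With equal prices, optimistic parameter search, itemwise upper confidence bounds and Thompson sampling all select in this way, provided ties between different attribute vectors are broken by a fixed order.

**Theorem 3 (Lower bounds).** *Let $d\ge2$ and $T\ge d^2/a$.*

*(a) For every policy there is an instance with equal prices on which $\mathbb E\mathbf R_T\ge c\,d\sqrt{bT}$.*

*(b) For every policy there is an instance with arbitrary prices on which $\mathbb E\mathbf R_T\ge c\big(\sqrt{adT}+d\sqrt{bT}\big)$.*

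*(c) If $T\ge d^2/(\pi(1-\pi))$, then for every index policy there is an instance with equal prices on which $\mathbb E\mathbf R_T\ge c\,d\sqrt{\pi(1-\pi)T}$.*

*In each case the attributes and prices are fixed in advance and do not depend on $\theta_*$.*

The leading terms of the upper and lower bounds thus match, up to logarithmic factors, for every $K\ge2$, $S\ge1$ and $v_0>0$. Taking $\delta=1/(KT)$ gives the following.

**Corollary 4.** *Let $v_0=S=1$, $d\ge2$ and $T\ge3d^2$. Up to factors polylogarithmic in $KT$, the minimax expected regret is $d\sqrt T/K$ for equal prices and $\sqrt{dT}+d\sqrt T/K$ for arbitrary prices. For $v_0=1$ and $S>1$, the same holds with $\min\{1,e^S/K\}$ in place of $1/K$, up to factors polylogarithmic in $SKT$ and an additive $\tilde O(e^Sd^2)$.*

### 4.1 Bounds on estimation error

**Lemma 5.** *There are at most $T_0$ warm-up rounds. With probability at least $1-\delta/2$, the following event $\mathcal G$ holds: $\theta_*\in E_t$ for all $t$, $\|\theta_t-\theta_*\|_{V_t}\le\beta$ for all regular $t$, and*
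$$
\sum_{t\ \mathrm{regular}}I_t(Q_t)\le\beta^2.
$$

The last bound is of order $d\iota$. Deducing it from the confidence radius alone would lose a factor $d$, and we need the sharper form to obtain $\sqrt{dT}$.

### 4.2 Bounds on ranking error

Put $\varepsilon_i=x_i^\top(\theta_*-\theta_t)$, so that $v_i=\hat v_ie^{\varepsilon_i}$. An estimated score $s_i$ corresponds to the true score $s_ie^{\varepsilon_i}$.

**Lemma 6.** *Consider a regular round on $\mathcal G$, and let $(Q,\omega)$ be the output of SPLIT$(s)$. For every $Q'$ with $|Q'|\le K$,*
$$
\sum_{i\in Q'}s_ie^{\varepsilon_i}-\sum_{i\in Q}s_ie^{\varepsilon_i}\le C\beta\,\hat W(Q)\sqrt{\omega L_t(Q)}.
$$
*If $|P|>K$, then all items of $Q$, and at least one other item, satisfy $s_i\ge e^{-4}\tau$.*

The loss is proportional to the boundary score $\tau$, however large the other scores in $Q$ may be. Theorem 1 follows from this lemma with $s=\hat v$.

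### 4.3 Bounds on threshold error

If the optimal revenue reaches the threshold $y_j$, then the candidate $Q^j$ must be informative.

**Lemma 7.** *In a regular round on $\mathcal G$, if $\mu^*\ge y_j$, then $\Delta_j^2\le C\,\Gamma_tI_t(Q^j)$.*

All the thresholds are at least $z$. This forces the estimated scores of each candidate to sum to at most one, which gives the next bounds. Put $G_t=(\mu_t^*-z)_+$.

**Lemma 8.** *In a regular round on $\mathcal G$,*
$$
\Gamma_t\lesssim a+\beta^2b\qquad\text{and}\qquad \Gamma_t\lesssim1+\beta^2\big(K\lambda_t+e^{2S}G_t\big).
$$

### 4.4 Regret calculation

For arbitrary prices, we split the regret of a round as
$$
\mu^*-\mu(Q_t)=\underbrace{\mu^*-z}_{\text{threshold error}}+\underbrace{z-\hat\mu(Q_t)}_{\text{exploration cost}}+\underbrace{\hat\mu(Q_t)-\mu(Q_t)}_{\text{prediction error}}. \tag{4}
$$
Let $\mathbb E_t$ denote expectation over the draw of $Q_t$, given the past and the items of round $t$.

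**Lemma 9.** *In a regular round on $\mathcal G$,*
$$
G_t+\mathbb E_t\big[\mu^*-\mu(Q_t)\big]\lesssim \frac1T+J\xi_t+\gamma_t\,\mathbb E_tI_t(Q_t).
$$

Summing over rounds gives regret of order $\beta\sqrt{J(1+\sum_t\Gamma_t)}$. The two bounds in Lemma 8 then give the two parts of Theorem 2.

## 5. Conclusion and discussion

The regret of the MNL contextual bandit has two sources. Ranking items at the capacity boundary costs $d\sqrt{bT}$, and locating the revenue threshold costs $\sqrt{adT}$. The second cost is absent when prices are equal. Both rates are attained in polynomial time, and neither can be improved beyond logarithmic factors.

The gain over earlier bounds appears when most consumers buy from a full assortment, or when the capacity is slack. If $v_0=1$ and $e^S\ge K$, the worst-case rate remains $d\sqrt T$.

We have not optimized the constants, the logarithmic factors or the additive terms, and we report no experiments. The lower bound $d\sqrt{bT}$ uses exponentially many items, so the exact dependence on the catalogue size is not determined here. It would also be useful to know which constraints, beyond cardinality, allow a similar gain.

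## Appendix

Two elementary tools, Lemmas 10 and 11, are collected in Section A.6. We also use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $1/\delta$ with probability at most $\delta$.

### A.1 Confidence sets

*Proof of Lemma 5.*

**Warm-up.** There is nothing to prove about the warm-up if $S=1$, so let $S>1$. Each warm-up round multiplies $\det M_t$ by at least $1+\zeta^{-2}$. Also, $\det M_{T+1}/\det M_1\le(1+S^2T)^d$. Hence there are at most $2\zeta^2d\log(1+S^2T)\le T_0$ such rounds.

Consider a warm-up round $s$ with item $x_s$. Let $P_\theta$ be the law of the purchase indicator, and put
$$
D_s(\theta)=1-\sum_{k\in\{0,1\}}\sqrt{P_\theta(k)P_{\theta_*}(k)}.
$$
Write the purchase probability at utility $u\in[-S,S]$ as $p=\sin^2\phi(u)$, with $\phi\in(0,\pi/2)$. Then $\phi'=\frac12\sqrt{p(1-p)}\ge1/(2\sqrt{\kappa_1})$. If $\phi$ and $\phi_*$ are the angles for $\theta\in\Theta$ and $\theta_*$, then
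$$
D_s(\theta)=1-\cos(\phi-\phi_*)\ge\frac{(\phi-\phi_*)^2}{3}\ge\frac{(x_s^\top(\theta-\theta_*))^2}{12\kappa_1}. \tag{5}
$$

Let $\ell_t$ be the negative log-likelihood of the warm-up rounds before $t$. The square root of the one-round likelihood ratio has conditional mean $1-D_s(\theta)\le e^{-D_s(\theta)}$. So, for fixed $\theta$,
$$
\exp\Big(\sum_{s<t}D_s(\theta)-\tfrac12\big(\ell_t(\theta)-\ell_t(\theta_*)\big)\Big)
$$
is a supermartingale. Take a $1/T$-net of $\Theta$ with at most $(3ST)^d$ points. With probability at least $1-\delta/4$, for all $t$ and all net points $\theta$,
$$
\sum_{s<t}D_s(\theta)\le\tfrac12\big(\ell_t(\theta)-\ell_t(\theta_*)\big)+Cd\iota.
$$
Let $\theta$ be the net point nearest to $\tilde\theta_t$. Since $\ell_t$ is $T$-Lipschitz, $\ell_t(\theta)\le\ell_t(\theta_*)+1$. By (5), $\|\theta-\theta_*\|_{M_t}^2\le4+C\kappa_1d\iota$. Also $\|\theta-\tilde\theta_t\|_{M_t}\le1$. Thus $\theta_*\in E_t$ when $C_0$ is large enough.

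**Regular rounds.** Since $\operatorname{tr}(V_{t+1}-V_t)\le5$, we have $\log(\det V_{T+1}/\det V_1)\le d\log(1+5S^2T)$. Moreover,
$$
\|g_t\|^2_{V_{t+1}^{-1}}\le\operatorname{tr}\big(I-V_{t+1}^{-1}V_t\big)\le\log\frac{\det V_{t+1}}{\det V_t},\qquad L_t(Q_t)\le2\log\frac{\det V_{t+1}}{\det V_t}.
$$
The second inequality uses $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. Summing over regular rounds gives
$$
\sum_t\|g_t\|^2_{V_{t+1}^{-1}}+\sum_tL_t(Q_t)\le Cd\iota. \tag{6}
$$

In a regular round with $\theta_*\in E_t$, put
$$
h_t=\|\theta_t-\theta_*\|^2_{H_t(Q_t)},\qquad Z_t=g_t^\top(\theta_t-\theta_*),\qquad Y_t=2h_t+Z_t^2-2\eta Z_t.
$$
In all other rounds put $h_t=Y_t=0$. By (2), $h_t\le4$ and $|Z_t|\le4$.

Condition on the past and on $Q_t$. By Lemma 10, $\mathbb EZ_t$ is the average, along the segment from $\theta_*$ to $\theta_t$, of the variance of $x_i^\top(\theta_t-\theta_*)$. The same lemma gives
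$$
\mathbb EZ_t\ge e^{-4}h_t,\qquad \mathbb EZ_t^2\le e^4h_t.
$$
With $\eta=e^8$, it follows that $\mathbb EY_t\le-h_t$, $\mathbb EY_t^2\le Ch_t$ and $|Y_t|\le C$. For a small absolute constant $c$, we therefore have
$$
\mathbb Ee^{cY_t}\le1+c\,\mathbb EY_t+c^2\,\mathbb EY_t^2\le1.
$$
So, with probability at least $1-\delta/4$, every partial sum of the $Y_t$ is at most $C\iota$.

Assume both high-probability events. Expanding (3) gives
$$
\|\theta_{t+1}'-\theta_*\|^2_{V_{t+1}}+h_t=\|\theta_t-\theta_*\|^2_{V_t}+Y_t+\eta^2\|g_t\|^2_{V_{t+1}^{-1}}.
$$
Projection onto $E_t$ does not increase the $V_t$-distance to $\theta_*$, and $\|\theta_1'-\theta_*\|_{V_1}\le1$. Telescoping and using (6), we find that both $\|\theta_t-\theta_*\|_{V_t}^2$ and $\sum_sh_s$ are at most $Cd\iota$. Together with (6), this proves the lemma when $C_1$ is large enough. ∎

### A.2 Bounds on ranking error

On $\mathcal G$, inequality (2) gives $|\varepsilon_i|\le2$ in every regular round. Hence $\hat v_i\asymp v_i$ and $\hat W(Q)\asymp W(Q)$. We use these facts throughout.

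*Proof of Lemma 6.* If $|P|\le K$, then $Q$ is exactly the set of items with positive true score. The left side is then at most zero. Assume from now on that $|P|>K$, so that $|Q|=K$.

Every challenger $j$ has $s_j\ge\tau e^{-\rho_j}$. Put $\rho_*=\min_{j\in D}\rho_j$. An anchor has a score at least as large as that of any challenger, so every anchor has $s_j\ge\tau e^{-\rho_*}$. The item $i\notin Q$ that attains $\tau$ has $s_i=\tau e^{-\rho_i}$. Since all bonuses are at most $4$, the last assertion of the lemma follows.

Put $\bar\varepsilon=\bar x^\top(\theta_*-\theta_t)$ and $u_i=s_ie^{\varepsilon_i-\bar\varepsilon}$. On $\mathcal G$ we have $|\bar\varepsilon|\le2$ and $|\varepsilon_i-\bar\varepsilon|\le\rho_i$. Therefore
$$
u_i\le\tau\quad(i\notin Q),\qquad u_j\ge\tau e^{-2\rho_j}\quad(j\in D),\qquad u_j\ge\tau e^{-\rho_j-\rho_*}\quad(j\in A).
$$
We have $|Q'\setminus Q|\le|Q\setminus Q'|$ and $|A|\le2|D|$. Using $1-e^{-x}\le x$, we get
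$$
\sum_{i\in Q'}u_i-\sum_{j\in Q}u_j\le\sum_{j\in Q}(\tau-u_j)_+\le\tau\Big(2\sum_{j\in D}\rho_j+\sum_{j\in A}\rho_j+|A|\rho_*\Big)\le4\tau\sum_{j\in Q}\rho_j. \tag{7}
$$

It remains to bound the bonuses. In the next two displays, all norms are $V_t^{-1}$-norms. Let $\bar x_Q$ be the unweighted mean of the attributes in $Q$. By convexity and $|A|\ge K/2$,
$$
\sum_{j\in Q}\|x_j-\bar x\|^2=\sum_{j\in Q}\|x_j-\bar x_Q\|^2+K\|\bar x-\bar x_Q\|^2\le3\sum_{j\in Q}\|x_j-\bar x_Q\|^2.
$$
The mean minimizes the sum of squared distances. Each item of $Q$ has estimated choice probability at least $\hat v_{\min}/\hat W(Q)$. Hence
$$
\sum_{j\in Q}\|x_j-\bar x_Q\|^2\le\sum_{j\in Q}\|x_j-m_t(Q)\|^2\le\frac{\hat W(Q)}{\hat v_{\min}}\operatorname{tr}\big(V_t^{-1}H_t(Q)\big).
$$
We also have $\sum_{j\in Q}\rho_j^2\le16K\le16\hat W(Q)/\hat v_{\min}$. Since $\beta\ge1$, the Cauchy–Schwarz inequality gives
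$$
\sum_{j\in Q}\rho_j\le4\beta\sqrt{\frac{K\hat W(Q)L_t(Q)}{\hat v_{\min}}}.
$$
Insert this in (7), multiply by $e^{\bar\varepsilon}\le e^2$, and use the definition of $\omega$. ∎

### A.3 Bounds on threshold error

For every assortment $Q$ and every real $y$,
$$
\sum_{i\in Q}(r_i-y)v_i-y=W(Q)\big(\mu(Q)-y\big). \tag{8}
$$
The same identity holds for the estimated quantities.

By Lemma 10, $\mu(Q)-\hat\mu(Q)$ is the average of the covariance of $r_i$ and $\varepsilon_i$ along the segment from $\theta_t$ to $\theta_*$. The Cauchy–Schwarz inequality and the variance comparison in that lemma give
$$
|\mu(Q)-\hat\mu(Q)|\le e^4\sqrt{\operatorname{Var}(Q)}\;\|\theta_t-\theta_*\|_{H_t(Q)}. \tag{9}
$$

*Proof of Lemma 7.* The true scores at threshold $y_j$ are $s_ie^{\varepsilon_i}=(r_i-y_j)v_i$. Apply Lemma 6 with $Q'=Q^*$, and rewrite both sums by (8):
$$
W(Q^*)(\mu^*-y_j)+W(Q^j)\big(y_j-\mu(Q^j)\big)\le C\beta\,\hat W(Q^j)\sqrt{\omega^jL_t(Q^j)}.
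$$
The first term is nonnegative. Thus $y_j-\mu(Q^j)\le C\beta\sqrt{\omega^jL_t(Q^j)}$. Adding (9) gives $\Delta_j\le C\sqrt{\Gamma_tI_t(Q^j)}$. ∎

*Proof of Lemma 8.* Fix a candidate $Q=Q^j$. We may assume it is nonempty. Put $y=y_j$, with $y_0=z$, and $s_i=(r_i-y)\hat v_i$.

Every item of $Q$ has $r_i\ge y$. For $j\ge1$ this holds by construction. For $j=0$, removing an item priced below $z$ would raise the estimated revenue. In particular, $0\le y\le1$ and $0\le s_i\le\hat v_i$ on $Q$. Since $\hat\mu(Q)\le z\le y$, identity (8) gives
$$
\sum_{i\in Q}s_i\le y\le1. \tag{10}
$$

**The variance.** The second moment of the price about $y$ is at most $(\sum_{i\in Q}s_i+y^2)/\hat W(Q)\le2/\hat W(Q)$. Its second moment about zero is at most $\sum_{i\in Q}\hat v_i$. Hence
$$
\operatorname{Var}(Q)\lesssim\min\Big\{\frac1{1+w_-},\ Kw_+\Big\}. \tag{11}
$$

**The ranking coefficient.** Suppose $\omega^j>0$, so that $|Q|=K$. Lemma 6 and (10) give $K\tau\lesssim\min\{1,Kw_+\}$ and $\tau\lesssim\hat v_{\min}$. Consequently, $\tau/\hat v_{\min}\lesssim\min\{1,1/(Kw_-)\}$. Also $\hat W(Q)\gtrsim1+Kw_-$. Therefore
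$$
\omega^j=K\tau\cdot\frac{\tau}{\hat v_{\min}}\cdot\frac1{\hat W(Q)}\lesssim\min\Big\{\frac1{(1+Kw_-)^2},\ Kw_+\Big\}. \tag{12}
$$
We compare (11) and (12) with (1) in three cases.

- If $w_->1/K$, the first entries of the two minima are of order $a$ and $b$.
- If $w_+<1/K$, the second entries are of order $a$ and $b$.
- Otherwise $w=1/K$, and $a\asymp b\asymp1$.

This proves the first bound.

For the second bound, suppose again that $\omega^j>0$. By Lemma 6, there are $K+1$ items with $s_i\ge e^{-4}\tau$. At least one of them has $(r_i-\mu^*)_+v_i\le\lambda_t$. For this item,
$$
\tau\lesssim(r_i-y)v_i\le\lambda_t+G_tv_i.
$$
Any two true weights are within a factor $e^{2S}$, so $\hat W(Q)\gtrsim Ke^{-2S}v_i$. Thus $\omega^j\lesssim K\tau/\hat W(Q)\lesssim K\lambda_t+e^{2S}G_t$. Finally, $\operatorname{Var}(Q)\le1$. ∎

### A.4 Regret calculation

*Proof of Theorem 1.* Work on $\mathcal G$ and consider a regular round. If $N_t\le K$, all items are offered and the regret is zero.

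Otherwise, write $W^*=W(Q^*)$. With equal prices, $\mu(Q)=1-1/W(Q)$. Lemma 6 with $s=\hat v$ gives
$$
\mu^*-\mu(Q_t)=\frac{W^*-W(Q_t)}{W^*\,W(Q_t)}\lesssim\frac{\beta\sqrt{\omega L_t(Q_t)}}{W^*}.
$$
The last assertion of Lemma 6 gives $\tau\lesssim\hat v_{\min}$ and $\tau\lesssim v_{t,(K+1)}$. The anchors have the $\lceil K/2\rceil$ largest estimated weights, so $\hat W(Q_t)\ge\hat W(Q^*)/2\gtrsim W^*$. Hence $\omega\lesssim Kv_{t,(K+1)}/W^*$, and the regret of the round is at most $C\beta\sqrt{\psi_tL_t(Q_t)}$.

By Cauchy–Schwarz and Lemma 5, the regular rounds contribute at most $C\beta^2\sqrt{\sum_t\psi_t}$. The warm-up rounds contribute at most $T_0$.

It remains to bound $\psi_t$ when $N_t>K$. Put $u=W^*-1$, which lies in $[Kw_-,Kw_+]$. Since $Kv_{t,(K+1)}\le u$,
$$
\psi_t\le\frac{u}{(1+u)^3}=\mu^*(1-\mu^*)^2.
$$
We have $u/(1+u)^3\asymp\min\{u,u^{-2}\}$. On $[Kw_-,Kw_+]$, the latter function is largest at $u=Kw$. Hence $\psi_t\lesssim b$. ∎

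*Proof of Lemma 9.* Suppose $G_t\ge2\max\{\xi_t,1/T\}$. Since $2^{-J}\le G_t\le1$, there is a $j\in\{1,\dots,J\}$ with $2^{-j}\le G_t\le2\cdot2^{-j}$. For this $j$ we have $\mu^*\ge y_j$ and $2^{-j}\ge\xi_t$. By Lemma 7,
$$
G_t\le2\Delta_j\lesssim\frac{\Gamma_tI_t(Q^j)}{\Delta_j}=2\gamma_tq_jI_t(Q^j)\le2\gamma_t\,\mathbb E_tI_t(Q_t).
$$
So, in all cases, $G_t\le2\xi_t+2/T+C\gamma_t\mathbb E_tI_t(Q_t)$. This also bounds the first term of (4).

The second term of (4) has expectation at most $\sum_{j\ge1}q_j\Delta_j\le J\xi_t/2$. By (9), the third term is at most
$$
C\sqrt{\Gamma_tI_t(Q_t)}\le C\big(\xi_t+\gamma_tI_t(Q_t)\big).
$$
Adding these bounds proves the lemma. ∎

*Proof of Theorem 2.* All sums run over regular rounds. We apply Lemma 11 to two sequences. The first is the regret of each round, which lies in $[0,1]$. The second is $I_t(Q_t)\mathbf 1\{\theta_*\in E_t\}$, which lies in $[0,5]$. With probability at least $1-\delta$, the event $\mathcal G$ holds and
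$$
\mathbf R_T\le T_0+2\sum_t\mathbb E_t\big[\mu^*-\mu(Q_t)\big]+C\iota,\qquad \sum_t\mathbb E_tI_t(Q_t)\le C\beta^2.
$$
Put $\Lambda=\beta\sqrt{J(1+\sum_t\Gamma_t)}$. Then $\gamma_t\le\Lambda/\beta^2$, and
$$
J\sum_t\xi_t=\beta\sqrt J\sum_t\frac{\Gamma_t}{\sqrt{1+\sum_{s\le t}\Gamma_s}}\le2\Lambda.
$$
Summing Lemma 9 therefore gives
$$
\sum_tG_t\le C\Lambda,\qquad \mathbf R_T\le C\Lambda+C\iota+T_0. \tag{13}
$$

The first bound of Lemma 8 gives $\Lambda\lesssim\beta\sqrt{J(1+aT)}+\beta^2\sqrt{JbT}$. Since $\beta^2\asymp d\iota$ and $J\lesssim\iota$, this proves (a).

The second bound of Lemma 8, together with (13), gives
$$
\Lambda^2\lesssim\beta^2JT+\beta^4J\sum_tK\lambda_t+\beta^4Je^{2S}\Lambda.
$$
Solving this quadratic inequality yields
$$
\Lambda\lesssim\beta\sqrt{JT}+\beta^2\sqrt{J\sum_tK\lambda_t}+\beta^4Je^{2S},
$$
which proves (b). ∎

### A.5 Lower bounds

*Proof of Theorem 3.*

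**Normalization.** Put $n=d-1$. Choose $u_0$ with $|u_0|\le S-1$ such that $w'=e^{u_0}/v_0$ is within a factor $e$ of $w$. Map vectors $x,\theta$ in the unit ball of $\mathbb R^n$ to
$$
\Big(\sqrt{1-1/S},\ \frac{x}{\sqrt S}\Big)\qquad\text{and}\qquad\Big(\frac{u_0}{\sqrt{1-1/S}},\ \sqrt S\,\theta\Big).
$$
When $S=1$, take both first coordinates to be zero. The images satisfy Assumption 1, and the resulting weight is $w'e^{x^\top\theta}$.

Replacing $w$ by $w'$ changes $\pi$, $1-\pi$, $a$ and $b$ by constant factors only. We may therefore work in $\mathbb R^n$ with weights $we^{x^\top\theta}$ and $\|x\|_2,\|\theta\|_2\le1$.

In each construction $\theta_*=\Delta\sigma$, where $\sigma$ is uniform on $\{\pm1\}^n$ and $n\Delta^2\le1$. Call two sign vectors *neighbors* if they differ in one coordinate. We bound the regret averaged over $\sigma$, so some fixed $\sigma$ attains the bound.

**Parts (a) and (c).** In every round, the catalogue holds $K$ copies of each $x\in\{\pm1/\sqrt n\}^n$, all with price one. Put $\nu=\pi$ in part (a) and $\nu=\pi(1-\pi)$ in part (c).

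Passing to a neighbor changes the utility of each item by $\pm2\Delta/\sqrt n$ and leaves the outside option unchanged. Along the segment between the two parameters, all weights lie in $[w/e,ew]$. The purchase probability $p$ is therefore at most $e\pi$. So the variance of the utility change, under the choice distribution, is at most $4e\pi\Delta^2/n$.

An index policy offers $K$ copies of a single vector. For such a policy the variance equals $4p(1-p)\Delta^2/n$, which is at most $4e\pi(1-\pi)\Delta^2/n$.

By Lemma 10 and the chain rule, the laws of the history under two neighbors have KL divergence at most $2eT\nu\Delta^2/n$. Take $\Delta^2=c\,n/(T\nu)$ with $c$ small. The conditions on $T$ ensure that $n\Delta^2\le1$. By Pinsker's inequality, the total variation distance between neighbors is at most $1/2$.

To bound the regret from below, fill any empty slots of $Q_t$ by a fixed rule. This can only raise the revenue. Let $f_{t,j}$ be the fraction of the $K$ slots whose $j$-th sign differs from $\sigma_j$. The optimal assortment consists of $K$ copies of $\sigma/\sqrt n$, and each wrong sign lowers a utility by $2\Delta/\sqrt n$. The regret of round $t$ is therefore at least
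$$
\frac{1}{(1+eKw)^2}\cdot\frac{Kw}{e}\cdot\frac{2\Delta}{\sqrt n}\sum_{j=1}^nf_{t,j}\ \gtrsim\ \pi(1-\pi)\frac{\Delta}{\sqrt n}\sum_{j=1}^nf_{t,j}.
$$
For a given assortment, flipping $\sigma_j$ replaces $f_{t,j}$ by $1-f_{t,j}$. The total variation bound thus gives $\mathbb Ef_{t,j}\ge1/4$. Summing over rounds,
$$
\mathbb E\mathbf R_T\gtrsim\pi(1-\pi)\Delta\sqrt n\,T\asymp\pi(1-\pi)\,d\sqrt{T/\nu}.
$$
The two values of $\nu$ give (a) and (c).

**Part (b).** In view of (a), it suffices to prove a lower bound of order $\sqrt{adT}$. If $Kw<1$, then $a\le4b$, and (a) already gives this. Assume $Kw\ge1$, so that $a\asymp1/(1+w)$. Put
$$
m=\min\{\lfloor K/2\rfloor,\lceil1/w\rceil\},\qquad u=mw\in[1/3,\,1+w],\qquad r=\frac u{1+u}\ge\frac14.
$$
Each round has $m$ items of price $1$ and $m$ items of price $r$, so the capacity is slack. All $2m$ items have the $j$-th coordinate vector as their attributes, and $j$ cycles through $1,\dots,n$ from round to round.

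Suppose the common utility is $h\in\{\Delta,-\Delta\}$. Suppose the learner offers a fraction $k$ of the first group and a fraction $l$ of the second. By (8), the revenue is $r+rF_h(k,l)$, where
$$
F_h(k,l)=\frac{ke^h-1}{1+(k+l)ue^h}.
$$
Let $\Delta\le1/50$. The function $F_h$ increases in $k$, so every assortment satisfies
$$
F_\Delta(k,l)+F_{-\Delta}(k,l)\le\frac{e^\Delta+e^{-\Delta}-2}{1+(1+l)u}\le\frac{2\Delta^2}{1+u}.
$$
On the other hand, $u\ge1/3$ gives
$$
F_\Delta(1,0)+F_{-\Delta}(1,1)\ge\frac{\Delta e^{-\Delta}}{1+u}-\frac{\Delta e^{\Delta}}{1+2u}\ge\frac{\Delta}{1+u}\Big(e^{-\Delta}-\frac45e^\Delta\Big).
$$
For every assortment, the regrets under the two signs therefore sum to at least
$$
\frac{r\Delta}{1+u}\Big(e^{-\Delta}-\frac45e^\Delta-2\Delta\Big)\ge\frac{\Delta}{80(1+w)}. \tag{14}
$$

Flipping $\sigma_j$ affects at most $2T/n$ rounds. In each of them, it shifts the utilities of all items by the same amount $2\Delta$. A nonempty assortment has no-purchase probability at most $e/(1+w)$, so the variance of the shift is at most $4e\Delta^2/(1+w)$. The empty assortment gives no information. By Lemma 10, neighbors have KL divergence at most $CT\Delta^2/(n(1+w))$.

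Take $\Delta^2=c\,n(1+w)/T$ with $c$ small. Since $T\ge d^2/a$, we have $n\Delta^2\le1$ and $\Delta\le1/50$, and the total variation distance between neighbors is at most $1/2$. By (14), each round has average expected regret at least $\Delta/(320(1+w))$. Hence
$$
\mathbb E\mathbf R_T\gtrsim\frac{T\Delta}{1+w}\asymp\sqrt{\frac{dT}{1+w}}\asymp\sqrt{adT}.\qquad∎
$$

### A.6 Technical lemmas

**Lemma 10.** *Fix an assortment $Q$ and parameters $\theta,\theta'$. For $s\in[0,1]$, let $p_s$ be the choice distribution at $\theta+s(\theta'-\theta)$. Put $\varphi(i)=x_i^\top(\theta'-\theta)$. For every function $f$ on $Q\cup\{0\}$,*
$$
\frac{d}{ds}\mathbb E_{p_s}f=\operatorname{Cov}_{p_s}(f,\varphi),\qquad \mathrm{KL}(p_0\,\|\,p_1)\le\frac12\max_s\operatorname{Var}_{p_s}\varphi.
$$
*If $|\varphi|\le2$, then $e^{-4}p_{s'}\le p_s\le e^4p_{s'}$ and $\operatorname{Var}_{p_s}f\le e^4\operatorname{Var}_{p_{s'}}f$ for all $s,s'\in[0,1]$.*

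*Proof.* We have $p_s(i)=p_0(i)e^{s\varphi(i)-\Phi(s)}$, where $\Phi(s)=\log\mathbb E_{p_0}e^{s\varphi}$. Differentiating gives the covariance formula and $\Phi''(s)=\operatorname{Var}_{p_s}\varphi$. The KL divergence equals $\Phi(1)-\Phi(0)-\Phi'(0)$, so Taylor's theorem bounds it.

If $|\varphi|\le2$, then $|\frac d{ds}\log p_s(i)|\le4$, which gives the comparison of probabilities. The comparison of variances follows from $\operatorname{Var}f=\min_{y}\mathbb E(f-y)^2$. ∎

**Lemma 11.** *Let $X_1,\dots,X_T\in[0,B]$ be adapted to a filtration, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta$:*
$$
\sum_tX_t\le2\sum_t\bar X_t+B\log\frac1\delta,\qquad \sum_t\bar X_t\le2\sum_tX_t+2B\log\frac1\delta.
$$

*Proof.* Scale so that $B=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{s\le t}(X_s-2\bar X_s)$ and $\exp\sum_{s\le t}(\bar X_s/2-X_s)$ are supermartingales. Apply Ville's inequality to each. ∎
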